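# FedRuler: Minimax Rates and Optimal Clustering for Nonconvex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the minimax rate of smooth nonconvex federated learning under every schedule of independently sampled, heterogeneous devices. A schedule can reach a given accuracy essentially when it contains a chain of batches whose scales follow the ruler sequence $1,2,1,4,1,2,1,8,\ldots$ One algorithm, FedRuler, attains this rate on all schedules. The matching lower bound covers all randomized algorithms, including those that choose the schedule during the run. As consequences, we obtain the minimax rate of cluster-cycling with equal clusters, and an optimal clustering for given budgets of computation, communication and time. Equal clusters can be polynomially suboptimal. With $n=\epsilon^{-\gamma}$ homogeneous devices, $0<\gamma\le1$, finding an $\epsilon$-stationary point with linear speedup takes $\tilde\Theta(n/\epsilon)$ rounds with equal clusters and $\tilde\Theta(1/\epsilon)$ rounds with the best clustering.

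## I. Introduction

Federated learning trains a model on data held by many devices, each of which can afford little communication. In the conventional design [2], all the devices of a round work at the same time, and the global model changes once per round.

Chen, Chen, Zhou and Kailkhura [1] observed that the communication budget does not force this design. Their FedCluster framework splits the devices into $M$ clusters that take turns, so the model changes $M$ times while each device downloads and uploads once. For nonconvex losses, they give an $\mathcal O(1/\sqrt{TME})$ bound on the squared gradient norm after $T$ rounds with $E$ local SGD steps. They point to a trade-off in $M$, and ask how the clustering and the order of the clusters affect performance.

An analysis of one algorithm cannot settle these questions, because a schedule that is poor for local SGD may be good for another method. One needs the best rate that any algorithm can reach on a given schedule. For nonconvex problems with smooth sample losses, the published upper and lower bounds that we know do not match even for the conventional schedule [7].

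In this paper, we find this rate for all schedules at once, and then optimize over the schedule.

### A. Our Contributions

We assign a combinatorial quantity $\epsilon(G)$ to every schedule $G$. The clusters may have any sizes, workloads and order, and may overlap in time. Theorem 1 shows that the minimax expected gradient norm is $\epsilon(G)$, within one logarithmic factor on each side. Choosing the schedule adaptively gains at most logarithmic factors.

Theorem 2 evaluates $\epsilon(G)$ for equal clusters, in all regimes of noise and heterogeneity. This gives the minimax rate of the FedCluster schedule, and of conventional federated learning with device sampling.

Theorem 3 constructs an optimal clustering. Its cluster sizes range over a geometric scale, and larger clusters are called less often. For homogeneous devices, the communication needed for a $p$-fold parallel speedup is then linear in $p$, whereas it is quadratic for equal clusters. We also give a set of clusters for which sorting by size loses a polynomial factor, while a random order loses at most a logarithm.

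### B. Related Work

Particular algorithms have been analyzed under cyclic participation in [1], [3], [4]. Variance-reduced local methods for the conventional schedule appear in [5]–[7]. The closest work is that of Patel et al. [7], who prove both upper and lower bounds for $R$ synchronous rounds. These differ in several terms. For example, the upper bound contains $L\Delta/(R\sqrt E)$ where the lower bound contains $L\Delta/(RE)$.

Woodworth et al. [8] introduced dependency graphs as a model of parallel optimization, with lower bounds in terms of size and depth. For synchronous rounds with homogeneous data and no smoothness of the sample losses, the minimax rates are in [9], [10]. Time complexity with workers of different speeds is studied in [11], [12].

Our gradient estimator is a known one. It is a nested form [15] of SARAH and SPIDER [13], [14], and binary-tree versions have been used in private optimization [16], [17]. Letting machines take turns in the inner loop goes back to [18]. Our hard instance builds on the gated chain of [19] and the smooth progress indicator of [20]. Hiding a direction weakly in every sample, behind a bounded radial map, is the idea of Peng, Tang and Jia [21]. A related doubling sequence is universal for restarting randomized algorithms [22].

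We add a hard instance that interleaves all scales of device and sample noise. We also prove that any schedule able to traverse it contains the batches that the nested estimator needs.

## II. Schedules: Federated Learning with Arbitrary Clusters

We use the communication budget of [1], in a large population of devices.

**Assumption 1** (Resource constraint). *Each activation draws a device independently from the population. The device downloads once, performs local steps, and uploads once. A local step takes one unit of time. It returns the value and gradient of the loss of one local sample, new or previously drawn, at up to two points.*

We identify an activation with its device. A *schedule* $G$ consists of a finite set of devices, a positive number of local steps for each, and a strict partial order $\prec$ on the devices. The relation $k\prec k'$ means that the upload of $k$ is available in the download of $k'$. For steps, we write $q\prec q'$ if their devices are so ordered, or if $q$ comes before $q'$ on the same device. A schedule has four costs:

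- the work $W$, which is the number of steps;
- the communication $C$, which is the number of devices;
- the time $S$, which is the length of the longest chain of steps;
- the number of cycles $R$, which is the length of the longest chain of devices.

An algorithm accesses the problem only through local steps. The points queried at a step are measurable functions of a shared random seed and the answers at preceding steps. The output may use all the answers. Messages can have any size.

**Comparison:** In a *cluster-cycling schedule*, the devices are split into clusters that run one after another. The *FedCluster schedule* has $T$ rounds of $n$ devices, split into $M$ equal clusters, with $E$ steps per device. Its costs are
$$(W,C,S,R)=(nTE,\ nT,\ TME,\ TM).$$
The conventional schedule is the case $M=1$.

**Generality and flexibility:**

- *Architectures.* Every dependency graph in the sense of [8] is a schedule with one step per device.
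- *Adaptivity.* The schedule, its timing and the reuse of samples may be decided during the run. We call these decisions the *record*. We require that the number of possible records is finite and independent of the dimension, and that the queries and output have the above form for each fixed record. Which record occurs may depend on the data in any way.
- *Scope.* Independent sampling models random clustering in a large population. If all devices have the same data distribution, the same $n$ devices can serve in every round. We do not treat clusters that are correlated with their data, or repeated use of a small heterogeneous pool.

## III. Convergence Analysis of FedRuler

### A. Problem Formulation and Algorithm

Device $k$ has data distribution $\mathcal D^{(k)}$ and loss $f_k(w)=\mathbb E_{\xi\sim\mathcal D^{(k)}}f(w;\xi)$. We seek a stationary point of
$$f(w)=\mathbb E_k f_k(w).\tag{P}$$

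**Assumption 2.** *The following hold for every device $k$, sample $\xi$ and point $w$, with known constants $L,\Delta>0$ and $\sigma,\zeta,\delta\ge0$.*

1. *$f(\cdot;\xi)$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.*
2. *$\mathbb E_{\xi\sim\mathcal D^{(k)}}\|\nabla f(w;\xi)-\nabla f_k(w)\|^2\le\sigma^2$.*
3. *$\|\nabla f_k(w)-\nabla f(w)\|\le\zeta$, and $f_k-f$ is $\delta$-smooth, where $\delta\le2L$.*

The choice $\delta=2L$ is always valid. The device-level heterogeneity of [1] satisfies $H_{\rm device}\le\zeta^2$.

Suppose a set $B$ of steps has $e_k$ steps on device $k$. For $a,b\ge0$, define its *precision* by
$$\Lambda_{a,b}(B)=\sum_{k:\,e_k>0}\frac{e_k}{a e_k+b},$$
where $e/0=\infty$. This is the inverse variance of the best weighted average over $B$ when devices have variance $a$ and samples have variance $b$. It is monotone in $B$. We call $B$ an *$(a,b)$-batch* if $\Lambda_{a,b}(B)\ge1$.

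For $t\ge1$, let $h_t$ be the largest power of two dividing $t$. This is the ruler sequence. Given $\epsilon>0$, set
$$N=\Big\lfloor\frac{L\Delta}{\epsilon^2}\Big\rfloor,\qquad a_t=\min\Big\{\frac\zeta\epsilon,\frac{\delta h_t}{L}\Big\}^2,\qquad b_t=\min\Big\{\frac\sigma\epsilon,h_t\Big\}^2,$$
and $a_0=\zeta^2/\epsilon^2$, $b_0=\sigma^2/\epsilon^2$. Write $B\prec B'$ if every step of $B$ precedes every step of $B'$.

**Definition.** *A schedule $G$ supports $\epsilon$ if it contains sets $B_0\prec\cdots\prec B_{N-1}$ such that each $B_t$ is an $(a_t,b_t)$-batch. Let $\epsilon(G)$ be the infimum of the supported values.*

If $\epsilon$ is supported, so is every larger value. The condition is vacuous when $N=0$, so $\epsilon(G)^2\le L\Delta$.

> **Algorithm 1: FedRuler**
>
> **Input:** $\epsilon$, batches $B_0\prec\cdots\prec B_{N-1}$, and $w_0=0$.
>
> **For** $t=0,\ldots,N-1$:
>
> 1. Each device $k$ uses its $e_k$ steps in $B_t$ to compute the average $d_{t,k}$ of $\nabla f(w_t;\xi)-\nabla f(w_{t-h_t};\xi)$ over new samples.
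> 2. Set $g_t=g_{t-h_t}+\sum_k\pi_kd_{t,k}$, where the weights $\pi_k\propto e_k/(a_te_k+b_t)$ sum to one.
> 3. Set $w_{t+1}=w_t-(\epsilon/L)\,g_t/\|g_t\|$, or $w_{t+1}=w_t$ if $g_t=0$.
>
> **Output:** $\hat w$ uniform on $w_0,\ldots,w_{N-1}$, or $w_0$ if $N=0$.

For $t=0$, the terms indexed by $t-h_t$ are omitted. If $a_t=b_t=0$, the weights are uniform. Consecutive batches on one device are local updates. Only logarithmically many earlier pairs $(w_s,g_s)$ need to be stored or transmitted at any time.

### B. Convergence Results

Let $\lambda=1+\lfloor\log_2W\rfloor$. The symbols $\mathcal O,\Omega,\Theta$ hide universal constants, and a tilde also hides logarithms. The proofs are in the appendices.

**Theorem 1** (Every schedule). *Let Assumptions 1 and 2 hold, and consider schedules with at most $W$ steps.*

*(a) If $G$ supports $\epsilon$, then FedRuler on $G$ satisfies $\mathbb E\|\nabla f(\hat w)\|\le7\lambda\epsilon$.*

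*(b) Suppose a randomized algorithm chooses its schedule, possibly adaptively, among schedules that do not support $\epsilon$. Then there is an instance, in sufficiently large dimension, on which $\mathbb E\|\nabla f(\hat w)\|=\Omega(\epsilon/\lambda)$.*

Hence the dimension-free minimax rate on $G$ is $\tilde\Theta(\epsilon(G))$.

The ruler sequence appears on both sides for the following reason. Over $h$ updates the gradient noise changes by at most about $h\epsilon$, so $h^2$ samples suffice to correct it. Conversely, a descent direction that takes $h^2$ samples to find costs only as much function value as $h$ updates. Placing such directions at all scales, in ruler order, costs one more logarithmic factor.

To state explicit rates, define
$$\begin{aligned}\Phi(W,C,S,R)={}&\frac{L\Delta}{S}+\frac{\sigma^2}{W}+\Big(\frac{L\Delta\sigma}{W}\Big)^{2/3}+\min\Big\{\frac{L\Delta}{\sqrt{RS}},\Big(\frac{L\Delta\sigma}{S}\Big)^{2/3}\Big\}\\&+\frac{\zeta^2}{C}+\min\Big\{\zeta^2,\ \frac{\delta\Delta}{R}+\Big(\frac{\delta\Delta\zeta}{C}\Big)^{2/3}\Big\}.\end{aligned}$$

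**Theorem 2** (Equal clusters). *Every schedule with costs at most $(W,C,S,R)$ satisfies*
$$\epsilon(G)^2=\Omega\big(\min\{L\Delta,\Phi(W,C,S,R)\}\big).$$
*The FedCluster schedule with $TM\ge2$ satisfies*
$$\epsilon(G)^2=\Theta\big(\min\{L\Delta,\Phi(nTE,nT,TME,TM)\}\big).$$

When the noise and heterogeneity are large, the dominant terms that depend on $M$ are $L\Delta/(TM\sqrt E)$ and $\delta\Delta/(TM)$. In particular, the dependence on $\sqrt E$ in the upper bound of [7] is necessary. Increasing $M$ reduces these terms, but makes each round $M$ times longer. Unequal clusters avoid this trade-off.

**Theorem 3** (Optimal clustering). *Let $TE\le S\le nTE$, $W=nTE$ and $\Phi^*=\Phi(nTE,nT,S,nT)$.*

*(a) Every schedule with at most $nT$ devices, $E$ steps per device and time $S$ satisfies $\epsilon(G)^2=\Omega(\min\{L\Delta,\Phi^*\})$.*

*(b) There is a cluster-cycling schedule with at most $T$ rounds, $n$ devices per round, $E$ steps per device and time $S$ that satisfies $\epsilon(G)^2=\mathcal O(\lambda\Phi^*)$.*

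By Theorem 1, cluster-cycling is therefore optimal up to logarithms among all schedules with these budgets, including overlapping and adaptive ones.

For example, take $S=TE$, the running time of conventional federated learning. The optimal clustering replaces the terms
$$\frac{L\Delta}{T\sqrt E}+\frac{\delta\Delta}{T}\qquad\text{by}\qquad\frac{L\Delta}{T\sqrt{nE}}+\frac{\delta\Delta}{nT}$$
and leaves the other terms of $\Phi$ unchanged.

## IV. Comparison of Schedules

In this section $L=\Delta=\sigma=1$.

### A. Effect of Cluster Sizes

With homogeneous data, one device needs time $\tilde\Theta(\epsilon^{-3})$. Suppose we ask for time $S=\tilde{\mathcal O}(\epsilon^{-3}/p)$, where $p=\epsilon^{-\gamma}$ and $0<\gamma\le1$. Up to logarithms, $\Phi\le\epsilon^2$ then requires $W\ge\epsilon^{-3}$ and $R\ge p/\epsilon$.

Equal clusters have $W/S\ge p$ devices each, so they need $C\ge pR$. Theorem 3 removes this factor $p$. Solving for the least communication $C$ gives the following orders, up to logarithms.

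| Heterogeneity | Best equal clusters | Best schedule |
|---|---|---|
| $\zeta=0$ | $p^2/\epsilon$ | $p/\epsilon$ |
| $\zeta=\epsilon^{\beta}$, $0\le\beta<1$ | $p^2/\epsilon+p\delta/\epsilon^2+\zeta^2/\epsilon^2+\delta\zeta/\epsilon^3$ | $p/\epsilon+\zeta^2/\epsilon^2+\delta\zeta/\epsilon^3$ |

The round complexities in the abstract are the first row with $p=n$ and $C=nT$.

### B. Effect of Cluster Order

**Proposition 1.** *Let $\zeta=0$ and $\epsilon=2^{-j}$ with $j\ge6$. Take $4^j$ clusters with one step per device. Cluster $0$ has size $4^j$, and cluster $t$, for $1\le t<4^j$, has size $\min\{h_t,2^j\}^2$.*

1. *In the given order, $\epsilon(G)\le\epsilon$.*
2. *In a uniformly random order, $\epsilon(G)\le4j\epsilon$ with probability at least $1-\epsilon$.*
3. *Sorted by size, in either direction, $\epsilon(G)\ge\epsilon^{4/5}/(16j)$.*

These schedules have the same four costs. Hence no formula in $W,C,S,R$ can replace Theorem 1.

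## V. Conclusion

We characterized the minimax rate of nonconvex federated learning on every schedule of independently sampled devices. Cluster-cycling is near-optimal for given work, communication and time, provided that the clusters may have different sizes. Both their sizes and their order can change the rate polynomially. It remains open to remove the logarithmic factors, and to extend the characterization to clusters that depend on their data, such as timezones.

## Appendix A. Supporting Lemmas

Write $\hat\sigma=\sigma/\epsilon$, $\hat\zeta=\zeta/\epsilon$ and $\rho=\delta/L\le2$. We use two immediate facts:

- An $(a,b)$-batch has at least $a$ devices and at least $b$ steps.
- Any $m$ devices with $e$ steps each form an $(a,b)$-batch if $m\ge2a$ and $me\ge2b$.

**Lemma 1.** *Let $B_0\prec\cdots\prec B_{N-1}$ be nonempty. Each $B_t$ meets at most one device that an earlier set meets. At most $R$ of the sets meet more than one device.*

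*Proof.* Two such devices would satisfy both $k\prec k'$ and $k'\prec k$, which proves the first claim. Hence a set with several devices has a device that no earlier set meets. Choosing one from each such set gives a chain of distinct devices. ∎

**Lemma 2.** *Let $t$ range over $1,\ldots,N-1$, and let $x>0$.*

1. *At most $N/x$ indices have $h_t\ge x$, and $\sum_t\min\{h_t,x\}^2\le2Nx$.*
2. *If $N\le W+1$, then $\sum_th_t\le\lambda N$.*
3. *If $1\le x\le N-1$, then at least $(N-1)/(2x)$ indices have $h_t\ge x/2$.*

*Proof.* Indices with $h_t\ge x$ are multiples of the least power of two that is at least $x$. This gives the count in item 1, and the sum is then at most $\int_0^x2y(N/y)\,dy$. In item 2, $h_t$ takes at most $\lambda$ values, and each value contributes at most $N$. For item 3, count the multiples of the largest power of two that is at most $x$. ∎

We add an output node $o$ after all steps, and let $A(q)$ be the set of steps preceding a node $q$. Different steps may have received different information. The next lemma finds a batch that descends from one common step.

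**Lemma 3.** *Let $U_0,\ldots,U_\lambda$ be sets of nodes in a schedule with at most $W$ steps. Suppose $\Lambda_{a,b}(A(q)\cap U_{i-1})\ge2$ whenever $i\ge1$ and $q\in U_i$. Then for every $v\in U_\lambda$ there are a step $v'\in U_0$ and an $(a,b)$-batch $B$ such that $v'\preceq q\prec v$ for all $q\in B$.*

*Proof.* If $a=b=0$, descend from $v$ to any $v'\in U_0$ and take $B=\{v'\}$.

Otherwise, run a random walk of $\lambda$ moves from $v$. From $q\in U_i$, move to a step of $H=A(q)\cap U_{i-1}$. A step on device $k$ has probability proportional to $1/(ae_k+b)$, where $e_k$ counts the steps of $H$ on $k$.

Some endpoint $v'$ has probability at least $1/W>2^{-\lambda}$. A walk that ends at $v'$ stays in $\{q:q\succeq v'\}$. So some reachable transition enters this set with probability greater than $1/2$. Let $B$ be the part of its set $H$ that lies in $\{q:q\succeq v'\}$, with $e_k'\le e_k$ steps on device $k$. Then
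$$\Lambda_{a,b}(B)\ge\sum_{k:\,e_k>0}\frac{e'_k}{ae_k+b}>\tfrac12\Lambda_{a,b}(H)\ge1.\qquad∎$$

We now define the hard functions. Fix *links* $1,\ldots,P$ with scales $\ell_i\in\{1,2,4,\ldots,2^{\lambda-1}\}$, where $\ell_1=1$ and $\ell_i\le2\ell_{i-1}$. Fix $I\subseteq\{2,\ldots,P\}$ such that $\ell_{i-1}=\ell_i$ for all $i\in I$.

Let $\psi$ be a fixed smooth nondecreasing function that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $r(y)=y/\sqrt{1+\|y\|^2}$. For unit vectors $u_i\in\mathbb R^d$ and $x=(x_1,\ldots,x_P)\in(\mathbb R^d)^P$, put
$$r_i=r(x_i/\ell_i),\qquad s_i=\langle u_i,r_i\rangle,\qquad p_i=\sum_{l\ge i:\ \ell_l=\ell_i}\psi(2s_l).$$
For $z=(z_1,\ldots,z_P)$ with $z_i=0$ outside $I\cup\{1\}$, define
$$F(x)=-\langle u_1,x_1\rangle-\sum_{i=2}^P\ell_i\,\psi(s_{i-1})(1+s_i)+\sum_{i=1}^P\frac{\|x_i\|^2}{8\ell_i},$$
$$Z(x;z)=\langle z_1,x_1\rangle+\sum_{i\in I}\ell_i\,\psi(s_{i-1})\big(1-\psi(p_i)\big)\langle z_i,r_i\rangle .$$

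**Lemma 4.** *The following hold.*

1. *$F(0)-\inf F\le2\sum_i\ell_i$ and $\|\nabla^2F\|=\mathcal O(1)$.*
2. *$\|\nabla Z\|=\mathcal O(\lambda)\max_i\|z_i\|$ and $\|\nabla^2Z\|=\mathcal O(1)\max_{i\in I}\|z_i\|/\ell_i$.*
3. *If $s_P<1/2$, then $\|\nabla F(x)\|\ge1/10$.*
4. *Let $0\le i<P$. On the open set where $s_l<1/8$ for all $l>i$, the function $F-Z$ equals a function $F^{[i]}$ that is determined by $(u_l,z_l)_{l\le i}$ and the sum $u_{i+1}+z_{i+1}$.*

*Proof.* Call a function $\ell$-regular if its value, gradient and Hessian are $\mathcal O(1)$, $\mathcal O(1/\ell)$ and $\mathcal O(1/\ell^2)$. Composition with $\psi$ and products of boundedly many factors preserve this property. Direct differentiation shows that $\langle v,r_i\rangle$ is $\ell_i$-regular for every unit vector $v$. So is $s_{i-1}$, since $\ell_{i-1}\ge\ell_i/2$.

*Item 1.* We have $F(0)=0$, $|s_i|<1$ and $-\langle u_1,x_1\rangle+\|x_1\|^2/8\ge-2$, which gives the gap. Each link term has Hessian $\mathcal O(1)$ and involves two adjacent blocks. Summing the even and odd terms separately bounds $\nabla^2F$.

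*Item 2.* The function $p_i$ is nonnegative and has a block-diagonal Hessian of norm $\mathcal O(\ell_i^{-2})$. Hence $\|\nabla p_i\|^2=\mathcal O(\ell_i^{-2})\,p_i$. As $\psi$ is constant beyond $1/2$, the function $\psi(p_i)$ is $\ell_i$-regular. Thus term $i\in I$ of $Z$ has gradient $\mathcal O(\|z_i\|)$ and Hessian $\mathcal O(\|z_i\|/\ell_i)$. It involves only blocks of scale $\ell_i$.

Fix $x$ and a scale. A term with $s_{i-1}<1/4$ vanishes near $x$. Among the other terms of this scale, let $i$ be the last. Every earlier term $i'$ of this scale has $p_{i'}\ge\psi(2s_{i-1})=1$, so it also vanishes near $x$. At most one term per scale remains. These at most $\lambda$ terms involve disjoint blocks, which proves both bounds.

*Item 3.* Let $i$ be the first index with $s_i<1/2$. Write $u=u_i$, $y=x_i/\ell_i$ and $\omega=\sqrt{1+\|y\|^2}$. Split $u=u_\parallel+u_\perp$ along and across $y$. Then $\nabla_y\langle u,r(y)\rangle=\omega^{-3}u_\parallel+\omega^{-1}u_\perp$. Since $\psi'\ge0$ and $1+s_l>0$ for all $l$,
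$$\nabla_{x_i}F=y/4-\beta u-\alpha\big(\omega^{-3}u_\parallel+\omega^{-1}u_\perp\big).$$
Here $\beta=1$ and $\alpha\ge0$ if $i=1$, while $\beta=0$ and $\alpha\ge1$ if $i>1$. Reducing the coefficient of $u_\perp$ gives
$$\|\nabla_{x_i}F\|\ge\|y/4-\mu u\|,\qquad\mu=\beta+\alpha\omega^{-3}\ge\omega^{-3}.$$
If $\|y\|\le1$, this is at least $2^{-3/2}-1/4>1/10$. If $\|y\|>1$, then $s_i<1/2$ forces the angle between $y$ and $u$ to exceed $\pi/4$. The norm is then at least $1/(4\sqrt2)$.

*Item 4.* On this set, $\psi(s_l)=\psi(2s_l)=0$ for $l>i$. So all link terms beyond $i+1$ vanish, the indices $l>i$ drop out of every $p_{i'}$, and $p_{i+1}=0$. For $i\ge1$, link $i+1$ contributes $-\ell_{i+1}\psi(s_i)(1+\langle u_{i+1}+z_{i+1},r_{i+1}\rangle)$. For $i=0$, it contributes $-\langle u_1+z_1,x_1\rangle$. ∎

**Lemma 5.** *Let $u$ be uniform on $\{\pm d^{-1/2}\}^d$, and let $\gamma_k,\gamma_{k,j}$ be independent $\mathcal N(0,I_d/d)$ vectors. Suppose we observe*
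$$u+32\sqrt a\,\gamma_k+32\sqrt b\,\gamma_{k,j}\qquad(1\le j\le e_k),$$
*where $\sum_{k:\,e_k>0}e_k/(ae_k+b)<2$. If $v$ is a function of these observations and of independent randomness, and $\|v\|\le1$, then $\mathbb P(\langle u,v\rangle\ge1/8)\le e^{-d/512}$.*

*Proof.* Let $\mathbb Q$ be the law under which $u$ is drawn as before but is left out of the observations. Under $\mathbb Q$, the vectors $u$ and $v$ are independent. Hoeffding's inequality gives $\mathbb Q(\langle u,v\rangle\ge1/8)\le e^{-d/128}$.

Given $u$, the mean of the observations of device $k$ is Gaussian with mean $u$ and covariance $1024(a+b/e_k)I_d/d$. The deviations from this mean are independent of it, and their law does not involve $u$. Therefore
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\exp\Big(\frac d{1024}\sum_{k:\,e_k>0}\frac{e_k}{ae_k+b}\Big)\le e^{d/512}.$$
The Cauchy–Schwarz inequality completes the proof. ∎

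## Appendix B. Proof of Theorem 1

**Part (a).** If $N=0$, then $\|\nabla f(0)\|\le\sqrt{2L\Delta}\le\sqrt2\,\epsilon$. Otherwise $1\le N\le W$.

Fix $t$, and condition on the devices and samples of the earlier batches. This fixes $w_0,\ldots,w_t$. Let $\bar d_t=\nabla f(w_t)-\nabla f(w_{t-h_t})$ for $t\ge1$, and $\bar d_0=\nabla f(w_0)$.

For $t\ge1$ we have $\|w_t-w_{t-h_t}\|\le h_t\epsilon/L$. By Assumption 2, for every $t$, the vector computed from one sample has variance at most $4\epsilon^2b_t$ given the device. Its mean is within $2\epsilon\sqrt{a_t}$ of $\bar d_t$.

The errors $d_{t,k}-\bar d_t$ are conditionally independent over $k$. By Lemma 1, all but at most one come from new devices, and those have mean zero. So all cross terms vanish, and
$$\mathbb E\Big\|\sum_k\pi_kd_{t,k}-\bar d_t\Big\|^2\le4\epsilon^2\sum_k\pi_k^2\Big(a_t+\frac{b_t}{e_k}\Big)=\frac{4\epsilon^2}{\Lambda_{a_t,b_t}(B_t)}\le4\epsilon^2 .$$

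The map $t\mapsto t-h_t$ clears one binary digit. Hence $g_t-\nabla f(w_t)$ is a sum of at most $\lambda$ such errors, and its expected norm is at most $2\lambda\epsilon$. By smoothness,
$$f(w_{t+1})\le f(w_t)-\frac\epsilon L\Big(\|\nabla f(w_t)\|-2\|g_t-\nabla f(w_t)\|\Big)+\frac{\epsilon^2}{2L}.$$
Telescoping and using $N\ge L\Delta/(2\epsilon^2)$ gives $\mathbb E\|\nabla f(\hat w)\|\le2\epsilon+\epsilon/2+4\lambda\epsilon\le7\lambda\epsilon$.

**Part (b).** Here $N\ge1$. Let $N'=\min\{N,W+1\}$. No allowed schedule contains the first $N'$ required batches.

*Step 1: the links.* Each link $i$ has parameters $(a(i),b(i))$. Link 1 has scale $1$ and parameters $(a_0,b_0)$. For $t=1,\ldots,N'-1$, append *segment* $t$, which consists of:

- links of scales $1,2,4,\ldots,h_t$, with parameters $(0,0)$;
- then $\lambda$ links of scale $h_t$, with parameters $(a_t,b_t)$, which we place in $I$.

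The conditions of Lemma 4 hold. By Lemma 2, $\sum_i\ell_i\le1+3\lambda\sum_{t=1}^{N'-1}h_t\le4\lambda^2N$.

*Step 2: no allowed schedule reaches the last link.* Fix an allowed schedule. Let $V_0$ contain all nodes, and let
$$V_i=\{q:\ \Lambda_{a(i),b(i)}(A(q)\cap V_{i-1})\ge2\}.$$
Each $V_i$ is closed under passing to later nodes. It follows that $V_i\subseteq V_{i-1}$.

Suppose $o\in V_P$. Apply Lemma 3 to the last $\lambda$ links of segment $N'-1$, with $v=o$. This gives a batch $B_{N'-1}$ and a step $v'$ that precedes or equals each of its steps. By nesting, $v'\in V_i$, where $i$ is the last link before that segment.

Repeat from $v'$ with the previous segment. The new batch strictly precedes $v'$, and hence precedes $B_{N'-1}$. After all the segments we reach a node $v\in V_1$, and we set $B_0=A(v)$. This yields the first $N'$ batches, a contradiction. Hence $V_P$ is empty.

*Step 3: the instance.* Draw the $u_i$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. A device is a tuple $(\gamma_i)_{i\le P}$ of independent $\mathcal N(0,I_d/d)$ vectors, each replaced by zero if its norm exceeds $2$. Each of its samples carries another independent tuple $(\gamma'_i)$ of the same kind. Set
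$$z_i=32\sqrt{a(i)}\,\gamma_i,\qquad z_i'=32\sqrt{b(i)}\,\gamma_i',\qquad F(x;\xi)=F(x)-Z(x;z+z').$$
The noise is symmetric and $Z$ is linear in $z$. So the device loss is $F-Z(\cdot;z)$ and the global loss is $F$.

All links have $a(i)\le\hat\zeta^2$ and $b(i)\le\hat\sigma^2$. Links in $I$ also have $\sqrt{a(i)}\le\rho\ell_i$ and $\sqrt{b(i)}\le\ell_i$. By Lemma 4, there is a universal constant $K\ge1$ such that
$$\|\nabla^2F(\cdot;\xi)\|\le K,\quad\|\nabla^2Z(\cdot;z)\|\le K\rho,\quad\|\nabla Z(\cdot;z)\|\le K\lambda\hat\zeta,\quad\|\nabla Z(\cdot;z')\|\le K\lambda\hat\sigma.$$
Define
$$\kappa=\frac{\epsilon}{3K\lambda},\qquad f(w;\xi)=\frac{K\kappa^2}{L}\,F\Big(\frac{Lw}{K\kappa};\xi\Big).$$
This multiplies gradients by $\kappa$ and Hessians by $L/K$. The initial gap is at most $8K\kappa^2\lambda^2N/L\le\Delta$. Thus Assumption 2 holds.

*Step 4: the directions stay hidden.* We work in the variable $x$. Draw in advance $W$ devices and $W$ samples for each. Fix a record, and say that a node has *level* $i$ if it lies in $V_i\setminus V_{i+1}$. Consider a simulated run of this record's query rules. In it, the Gaussians are not truncated, and each step of level $i$ is answered using the function $F^{[i]}$ of Lemma 4.

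Let $q\notin V_l$. Every predecessor of $q$ has level below $l$. So the points chosen at $q$ depend on the variables of link $l$ only through the sums $u_l+z_l+z'_l$ seen at the steps of $A(q)\cap V_{l-1}$. This set has precision below $2$, and reusing samples cannot increase the precision. The variables of the other links are independent of those of link $l$. By Lemma 5, each point chosen at $q$ has $s_l\ge1/8$ with probability at most $e^{-d/512}$.

The numbers of records, nodes, links and Gaussian vectors do not depend on $d$. For large $d$, a union bound shows that the following holds with probability at least $1/2$. No Gaussian is truncated, and in the simulated run of every record, $s_l<1/8$ at the points of every node $q\notin V_l$.

On this event, consider the record that actually occurs. By item 4 of Lemma 4 and induction along $\prec$, the real run coincides with its simulated run. The output therefore has $s_P<1/8$, and item 3 gives $\|\nabla f(\hat w)\|\ge\kappa/10$. Averaging over $(u_i)$ yields a fixed instance with $\mathbb E\|\nabla f(\hat w)\|\ge\kappa/20$. ∎

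## Appendix C. Proof of Theorem 2

**Lower bound.** Let $G$ support $\epsilon$. If $N\le1$, then $\epsilon^2>L\Delta/2$. Otherwise let $D=N-1\ge L\Delta/(3\epsilon^2)$. We show that each term of $\Phi$ is $\mathcal O(\epsilon^2)$, counting batches by item 3 of Lemma 2.

*Time.* One step from each batch gives a chain, so $S\ge D$.

*Work.* The batch $B_0$ gives $W\ge\hat\sigma^2$. If $1\le\hat\sigma\le D$, then at least $D/(2\hat\sigma)$ batches have at least $\hat\sigma^2/4$ steps. Hence $W\ge D\hat\sigma/8$. For other values of $\hat\sigma$, this follows from $W\ge\max\{D,\hat\sigma^2\}$.

*Time against cycles.* Let $x=16S/D\ge1$. If $x>\hat\sigma$, then $S>D\hat\sigma/16$. If $x>D$, then $RS\ge S>D^2/16$.

Otherwise, at least $D/(2x)$ batches have at least $x^2/4$ steps. Those that lie on a single device concatenate into a chain of steps, so there are at most $4S/x^2=D/(4x)$ of them. Lemma 1 gives $R\ge D/(4x)$, that is, $RS\ge D^2/64$. In every case, the first minimum in $\Phi$ is $\mathcal O(\epsilon^2)$.

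*Heterogeneity.* The batch $B_0$ gives $C\ge\hat\zeta^2$. If $\hat\zeta<4$ or $\rho=0$, the last term of $\Phi$ is at most $16\epsilon^2$. Assume otherwise.

If $\hat\zeta/\rho\le D$, then at least $\rho D/(2\hat\zeta)$ batches have at least $\hat\zeta^2/4$ devices. By Lemma 1, each has at least $\hat\zeta^2/8$ new devices. Hence $C\ge\rho D\hat\zeta/16$. If $\hat\zeta/\rho>D$, this follows from $C\ge\hat\zeta^2$.

If $4/\rho\le D$, then at least $\rho D/8$ batches have at least four devices. Lemma 1 gives $R\ge\rho D/8$. If $4/\rho>D$, this follows from $R\ge1$. These two bounds control the last term of $\Phi$.

**Upper bound.** Let $0<\theta\le1/2$ and $\epsilon^2=\Phi/\theta$. We may assume $N\ge1$. Let $\mathcal H=\{0\le t<N:2a_t>1\}$. Every term of $\Phi$ is at most $\theta\epsilon^2$, so item 1 of Lemma 2 gives
$$N\le\theta S,\qquad\sum_tb_t\le\hat\sigma^2+2N\hat\sigma\le3\theta W,\tag{1}$$
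$$N\le\theta\sqrt{RS}\quad\text{or}\quad N\hat\sigma\le\theta S,\tag{2}$$
$$\sum_{t\in\mathcal H}a_t\le3\theta C,\qquad|\mathcal H\setminus\{0\}|\le2\theta R.\tag{3}$$
To verify (3), note that $\mathcal H$ is empty if $\hat\zeta^2\le\theta$. Otherwise $\rho N\le\theta R$ and $\rho N\hat\zeta\le\theta C$. Then use $\hat\zeta^2\le\theta C$, $\sum_ta_t\le\hat\zeta^2+2\rho N\hat\zeta$ and $|\mathcal H\setminus\{0\}|\le\sqrt2\rho N$.

We also need a packing fact. Consecutive single-device batches, each of length at most $E$ and of total length $x$, fit in order on at most $1+2x/E$ successive devices with $E$ steps each. Indeed, if we change device only when the next batch does not fit, any two successive devices hold more than $E$ steps.

The FedCluster schedule has $R=TM$ cycles of $m=n/M$ devices, so $W=mRE$, $C=mR$ and $S=RE$. Call $t\ge1$ *light* if $2a_t\le1$ and $2b_t\le E$. Call all other indices, including $0$, *heavy*. Allocate the batches in order:

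- A heavy index gets $\max\{1,\lceil2a_t/m\rceil,\lceil2b_t/(mE)\rceil\}$ whole cycles.
- A light index gets $\max\{1,\lceil2b_t\rceil\}$ steps on one device. Runs of light indices are packed as above, using one device per cycle.

Each $B_t$ is then an $(a_t,b_t)$-batch. It remains to count the cycles.

By Lemma 2 and (2),
$$\sum_{t\ge1}\min\{b_t,E\}\le2N\min\{\hat\sigma,\sqrt E\}\le2\theta RE.$$
So at most $4\theta R$ indices $t\ge1$ have $2b_t>E$. With (3), there are at most $1+6\theta R$ heavy indices, and at most as many light runs. With (1), the light batches have total length at most $5\theta RE$.

By (1) and (3), the heavy indices use at most $1+18\theta R$ cycles. The light runs use at most $1+16\theta R$. For $\theta=1/136$, the total is an integer at most $2+R/4$, and hence at most $R$ when $R\ge2$. Thus $\epsilon(G)^2\le136\,\Phi$. ∎

## Appendix D. Proof of Theorem 3

Part (a) follows from Theorem 2, since $R\le C\le nT$.

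For part (b), let $C=R=nT$. Let $\theta=c/\lambda$ for a small universal constant $c$, and let $\epsilon^2=\Phi^*/\theta$. We may assume $N\ge1$. Then (1)–(3) hold, and $1\le N\le\theta S\le W$.

Set $\tau=\lceil2\theta S/N\rceil\le3\theta S/N$, and
$$E_0=\lceil E/4\rceil,\qquad E_t=\min\{E,\tau h_t\}\ \ (t\ge1),\qquad m_t=\max\{1,\lceil2a_t\rceil,\lceil2b_t/E_t\rceil\}.$$
Let $B_t$ consist of $m_t$ devices with $E_t$ steps each. This is an $(a_t,b_t)$-batch. If $m_t\ge2$, it forms its own cluster. Runs of batches with $m_t=1$ are packed onto single-device clusters, as in Appendix C. By Lemma 2,
$$\sum_tE_t\le E/4+1+\tau\lambda N\le E/4+4cS.\tag{4}$$

*Communication.* We have
$$\sum_{t:\,m_t\ge2}m_t\le4\sum_{t\in\mathcal H}a_t+4\sum_{t:\,2b_t>E_t}\frac{b_t}{E_t}.$$
The first sum on the right is at most $3\theta C$ by (3). In the second sum, the indices with $E_t\ge E/4$ contribute at most $12\theta C$ by (1).

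The remaining indices have $t\ge1$ and $E_t=\tau h_t$. If $N\hat\sigma\le\theta S$, there are none, because $2b_t\le2\hat\sigma h_t\le\tau h_t$. Otherwise $N^2\le\theta^2CS$ by (2), and they contribute at most
$$\sum_{t\ge1}\frac{h_t}{\tau}\le\frac{\lambda N^2}{2\theta S}\le\frac{cC}2.$$

So the clusters with $m_t\ge2$ contain $\mathcal O(c)C$ devices, and there are at most $1+\mathcal O(c)C$ runs with $m_t=1$. Now apply the packing fact, (4) and $S\le CE$. For small $c$, the total number of devices is at most $3/2+C/4$. Being an integer, it is at most $\min\{C,1+C/2\}$.

*Rounds and time.* List the devices in order, and start a new round after every $n$ devices. If a boundary falls inside a cluster, split that cluster into successive clusters. This preserves the batches and their order.

There are at most $T$ rounds and at most $T/2$ boundaries. Each boundary adds at most $E$ to the time. By (4) and $TE\le S$, the total time is at most $E/4+4cS+TE/2\le S$. Hence $\epsilon(G)^2\le\lambda\Phi^*/c$. ∎

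## Appendix E. Proof of Proposition 1

Here $N=4^j$ and $a_t=0$, so any set of at least $b_t$ steps is an $(a_t,b_t)$-batch. Item 1 is immediate.

*Item 2.* For each power of two $h\le2^j$, a fraction $1/h$ of the clusters have size at least $h^2$. A window of $4jh$ consecutive positions misses all of them with probability at most $e^{-4j}$. There are at most $(j+1)4^j$ such windows in total. So with probability at least $1-2^{-j}$, none of them misses.

Let $\epsilon'=4j\epsilon$, which requires $N'\le N/(16j^2)$ batches. Assign batch $t$ greedily to the next cluster that is at least as large as cluster $t$. This uses at most $4j\big(2^j+(j+1)N'\big)\le N$ positions.

*Item 3.* Suppose the sorted schedule supports some $\epsilon'\le1/(16j)$. It has $j+1$ stretches of equal-sized clusters, and at most $j$ batches meet more than one stretch. So some stretch contains $J\ge1/(4j\epsilon'^2)$ consecutive batches. If its clusters have size $h^2$, it has at most $N/h$ clusters and $Nh$ steps.

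Different batches use different clusters, so $J\le N/h$. At least $J\epsilon'/2$ of these batches need $1/(4\epsilon'^2)$ steps each, so $J/(8\epsilon')\le Nh$. Multiplying gives $J^2\le8\epsilon'N^2$. Hence $\epsilon'^5\ge\epsilon^4/(128j^2)$, which implies the claim. ∎
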